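\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\Qi}{Q_{\mathrm{in}}}
\newcommand{\Qo}{Q_{\mathrm{out}}}
\newcommand{\sm}{\setminus}

\title{Dimension-Free and Exact Restricted Isometry Bounds for Compressed Newton Thresholding Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The compressed Newton thresholding algorithms CNHT, CNHTP, CNOT and CNOTP of Meng and Zhao seek a $k$-sparse vector in $\mathbb R^n$ by taking a Newton step on $q\ge k$ coordinates. Their convergence theorems require a restricted isometry constant of order $(k/n)^{1/4}$. We prove that, with suitable parameters, it suffices that $\delta_{q+2k}$ be below $1/2$, $1/\sqrt3$, $1/3$ and $1/3$, respectively. For the fully compressed pursuit algorithm, this raises the recent bound $\delta_{3k}\le\sqrt{3/20}\approx0.387$ to $\delta_{3k}<1/\sqrt3\approx0.577$. We also determine the exact threshold of CNHTP for every stepsize up to $\sqrt{2/3}$, and that of CNHT in two parameter regimes. For CNHT with unit parameters and $q\ge3k$, it is $\sqrt{(53-13\sqrt{13})/18}=0.5834\ldots$. Finally, CNOTP converges for arbitrarily long Newton steps under one fixed restricted isometry condition.
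\end{abstract}

\section{Introduction}
Recovering a sparse signal from a few linear measurements leads to the problem
\begin{equation}\label{prob}
\min_{z\in\mathbb R^n}\{\|y-Az\|^2:\ \|z\|_0\le k\},
\end{equation}
where $A\in\mathbb R^{m\times n}$, $m\ll n$, and $\|z\|_0$ is the number of nonzero entries of $z$. A thresholding method for \eqref{prob} alternates a move along a search direction with an operation that restores sparsity. Its guarantees are usually expressed through the restricted isometry constants $\delta_j$ of $A$.

For the gradient direction, iterative hard thresholding \cite{BD} converges if $\delta_{3k}<(\sqrt5-1)/2$ \cite{ZL}, and hard thresholding pursuit converges if $\delta_{3k}<1/\sqrt3$ \cite{F}. Scaled gradients are treated in \cite{MZ2}. Optimal thresholding, which selects entries by their effect on the residual, was introduced in \cite{Z}.

Meng and Zhao \cite{MZ} proposed the compressed Newton direction. It is a Newton direction on the $q$ coordinates where the gradient is largest, and $\beta$ times the negative gradient elsewhere. Their main theorem for the resulting hard thresholding algorithm CNHT \cite[Theorem 3.4]{MZ} assumes
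\begin{equation}\label{old}
\delta_{\max\{q,3k\}}<\frac{-1+\sqrt{1+\varphi^{-1}\sqrt{\lceil n/k\rceil}}}{\sqrt{\lceil n/k\rceil}},\qquad \varphi=\frac{\sqrt5+1}2,
\end{equation}
with $\beta$ and the stepsize $\lambda$ near $1$. The conditions for the variants CNHTP, CNOT and CNOTP also decay like $(k/n)^{1/4}$. For Gaussian matrices, the standard estimate \cite{FR} then asks for about $\sqrt{nk}\log(n/k)$ rows instead of $k\log(n/k)$. The case $\beta=0$, and the long step $\lambda=4$ used in their experiments, were left open. The closest later work is by Sun, Meng and Zhao \cite{SMZ}, who analyze CNHTP with $q=k$ and $\beta=0$, under the name SDSNT, assuming $\delta_{3k}\le\sqrt{3/20}$.

This paper removes the dependence on $n/k$ for all four algorithms and finds the exact threshold in several regimes. For $\lambda>0$, put
\begin{equation}\label{star}
\delta^*(\lambda)=\sqrt{\frac{\theta(1+\theta)}2},\qquad\text{where}\quad\theta=\frac{4\lambda^2}{4\lambda^2+1+\sqrt{12\lambda^2+1}}.
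\end{equation}
With $\delta=\delta_{q+2k}$, which is $\delta_{3k}$ when $q=k$, the results are as follows.
\begin{itemize}
\item CNHT converges if $\delta<1/2$, for every $q\ge k$ and suitable $\lambda,\beta$ (Theorem \ref{t1}). For $\lambda=\beta=1$ and $q\ge3k$, its exact threshold is $\delta^*(1)=0.5834\ldots$ (Theorem \ref{t2} and Corollary \ref{exact}).
\item CNHTP converges if $\delta<1/\sqrt3$, for every $q\ge k$ and a range of parameters that includes $\beta=0$. For all $\lambda\le\sqrt{2/3}$ and $0\le\beta\le7/5$, its exact threshold is $\delta^*(\lambda)$ (Theorem \ref{t3} and Corollary \ref{exact}).
\item CNOT and CNOTP converge if $\delta<1/3$, for suitable $\lambda,\beta$ (Theorem \ref{t4}). If $\delta\le3/10$ and $\lambda\beta\le1/20$, then CNOTP converges for every $\lambda\ge1$ (Theorem \ref{t5}).
\end{itemize}

The proofs apply the restricted isometry property jointly to the error and the Newton step, and reduce the outcome to quadratic inequalities on single coordinates. The idea of combining spectral inequalities with a symmetry identity comes from performance estimation \cite{DT,BHG}. Comparing missed indices with wrongly selected ones is standard \cite{F,SXL}, and spurious fixed points of gradient thresholding were studied in \cite{CT}.

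Section \ref{alg} recalls the algorithms. Section \ref{theo} contains the convergence theorems, the counterexamples and a comparison with the earlier conditions.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean or spectral norm. For an index set $\Lambda$, $\overline\Lambda$ is its complement, $A_\Lambda$ is the column submatrix, and $v_\Lambda$ is the restriction of $v$, padded with zeros when needed. The operator $\mathcal H_j$ keeps $j$ entries of largest magnitude, with ties broken arbitrarily, and $\mathcal L_j(v)=\operatorname{supp}\mathcal H_j(v)$. The entrywise product is $\otimes$. We assume $q\ge k$ and $n\ge q+2k$.

\section{Algorithms}\label{alg}
\subsection{Compressed Newton search direction}
At the iterate $z=x^{(p)}$, let $g=A^\top(y-Az)$ and $\Omega=\mathcal L_q(g)$. The direction $d$ and the intermediate point $u$ of \cite{MZ} are given by
\begin{equation}\label{dir}
d_\Omega=(A_\Omega^\top A_\Omega)^{-1}g_\Omega,\qquad d_{\overline\Omega}=\beta g_{\overline\Omega},\qquad u=z+\lambda d.
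\end{equation}
The parameters $\alpha,\gamma$ of \cite{MZ} enter only through $\beta=\alpha\gamma$. We allow any $\beta\ge0$.

\subsection{Compressed Newton-direction-based algorithms}
Let $w$ be any solution of
\begin{equation}\label{ot}
\min\Big\{\|y-A(w\otimes u)\|:\ w\in[0,1]^n,\ \sum_iw_i=k\Big\}.
\end{equation}
The four algorithms compute $x^{(p+1)}$ as follows.
\begin{center}
\begin{tabular}{ll}
CNHT:&$x^{(p+1)}=\mathcal H_k(u)$;\\
CNHTP:&$x^{(p+1)}$ is the least-squares solution supported in $\mathcal L_k(u)$;\\
CNOT:&$x^{(p+1)}=\mathcal H_k(w\otimes u)$;\\
CNOTP:&$x^{(p+1)}$ is the least-squares solution supported in $\mathcal L_k(w\otimes u)$.
\end{tabular}
\end{center}
The usual initial point is $0$. We allow any $k$-sparse initial point for CNHT and CNOT, and any least-squares solution on at most $k$ columns for the two pursuit algorithms.

\section{Theoretical analysis}\label{theo}
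\begin{definition}[\cite{CaT}]
The restricted isometry constant $\delta_j$ is the maximum of $\|A_\Lambda^\top A_\Lambda-I\|$ over $|\Lambda|\le j$.
\end{definition}

Throughout, $\delta=\delta_{q+2k}<1$. Let $y=Ax+\eta$, let $S$ be a set of exactly $k$ indices of largest entries of $x$ in magnitude, and put $\bar x=x_S$. Then $y=A\bar x+\eta'$ with $\eta'=Ax_{\overline S}+\eta$. The positive constants $C$ and $c_0$ may change from line to line. They depend only on $\delta$ and the scalar parameters in the statement concerned, and never on $m,n,k,q$ or $p$.

\begin{definition}
An algorithm \emph{converges stably} if, for some $\rho<1$ with the same dependence,
\[
\|x^{(p)}-\bar x\|\le C\rho^p\|x^{(0)}-\bar x\|+C\|\eta'\|\qquad\text{for all }x,\eta\text{ and }p.
\]
\end{definition}

We start with two known lemmas.

\begin{lemma}[\cite{F,FR}]\label{rip}
Let $|\Lambda\cup\operatorname{supp}v|\le q+2k$. Then
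\[
\|((I-A^\top A)v)_\Lambda\|\le\delta\|v\|,\qquad\|(A^\top b)_\Lambda\|\le\sqrt{1+\delta}\,\|b\|\quad(b\in\mathbb R^m).
\]
Moreover, the minimizer $\hat v$ of $\|Av+\eta'-A\hat v\|$ among vectors supported in $\Lambda$ satisfies
\begin{equation}\label{ls}
\|v-\hat v\|\le\frac{\|v_{\overline\Lambda}\|}{\sqrt{1-\delta^2}}+\frac{\|\eta'\|}{\sqrt{1-\delta}}.
\end{equation}
\end{lemma}

For \eqref{ls}, note that when $\eta'=0$ the normal equations give $\|(v-\hat v)_\Lambda\|\le\delta\|v-\hat v\|$. The noise moves $\hat v$ by at most $\|\eta'\|/\sqrt{1-\delta}$.

\begin{lemma}[\cite{ZL,F}]\label{hard}
For $v\in\mathbb R^n$ and $\Lambda=\mathcal L_k(v)$,
\[
\|\bar x-\mathcal H_k(v)\|\le\varphi\|(\bar x-v)_{S\cup\Lambda}\|,\qquad
\|\bar x_{\overline\Lambda}\|\le\sqrt2\,\|(\bar x-v)_{S\cup\Lambda}\|.
\]
\end{lemma}

Fix one iteration, with $z,g,\Omega,d,u$ as in \eqref{dir}. For CNHT and CNOT let $T=\operatorname{supp}z$. For the pursuit algorithms let $T$ be the set on which $z$ was computed, with $T=\emptyset$ for the initial point $0$. In the pursuit case $g_T=0$, so $\Omega\cap T=\emptyset$ and $u_T=z$. Put
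\[
e=\bar x-z,\quad r=\bar x-u=e-\lambda d,\quad T'=\mathcal L_k(u),\quad
\tau_g=\max_{i\notin\Omega}|g_i|,\quad\tau=\max_{i\notin T'}|u_i|.
\]
Thus $|g_i|\ge\tau_g$ on $\Omega$ and $|u_i|\ge\tau$ on $T'$. Also,
\begin{equation}\label{count}
\tau_g>0\ \Rightarrow\ |\Omega|=q\text{ and }|\Omega\sm S|\ge|S\sm\Omega|,\qquad
\tau>0\ \Rightarrow\ |T'\sm S|=|S\sm T'|.
\end{equation}
We may therefore use these counts whenever they are multiplied by $\tau_g^2$ or $\tau^2$, respectively.

The following lemma is the main tool.

\begin{lemma}\label{key}
Let $\delta<\sigma<1$, $\mu=1-\sigma^2$, $t>0$ and $s,\kappa\in\mathbb R$. Define the scalar quadratic forms
\begin{align*}
\Qi(e,g,d)&=t(g^2-2ge+\mu e^2)+(1-s)^2g^2-2(1-s)g(d-se)\\
&\qquad+\mu(d-se)^2+2\kappa g(d-e),\\
\Qo(e,g)&=t(g^2-2ge+\mu e^2)+\big(\mu s^2-(s-\kappa)^2\big)e^2-2\kappa sge.
\end{align*}
Set $Q_i=\Qi(e_i,g_i,d_i)$ for $i\in\Omega$, and $Q_i=\Qo(e_i,g_i)$ otherwise. If $U\supseteq S\cup T\cup\Omega$ and $|U|\le q+2k$, then
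\begin{equation}\label{keyeq}
\sum_{i\in U}Q_i\le-c_0\|e\|^2+C\|\eta'\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Restrict all vectors to $U$ and let $G=A_U^\top A_U$. For every $v$,
\[
\Phi(v):=\|Gv\|^2-2\langle Gv,v\rangle+\mu\|v\|^2=\|(G-I)v\|^2-\sigma^2\|v\|^2\le-(\sigma^2-\delta^2)\|v\|^2.
\]
Suppose first that $\eta'=0$, so that $g=Ge$. The vector $\hat g=Gd_\Omega$ agrees with $g$ on $\Omega$, and symmetry gives $\langle g,d_\Omega\rangle=\langle\hat g,e\rangle$. Hence
\[
t\Phi(e)+\Phi(d_\Omega-se)+2\kappa\big(\langle g,d_\Omega\rangle-\langle\hat g,e\rangle\big)\le-t(\sigma^2-\delta^2)\|e\|^2.
\]
An index $i\in\Omega$ contributes exactly $Q_i$ to the left side. An index $i\notin\Omega$ contributes $Q_i+(\hat g_i-sg_i+(s-\kappa)e_i)^2$. This proves \eqref{keyeq} without noise.

In general $g=G(e+\zeta)$, where $\zeta=G^{-1}A_U^\top\eta'$ and $\|\zeta\|\le\|\eta'\|/\sqrt{1-\delta}$. The argument above applies with $e+\zeta$ in place of $e$. Both $\|g_U\|$ and $\|d_\Omega\|$ are at most $C(\|e\|+\|\zeta\|)$. By the Cauchy--Schwarz inequality, replacing $e+\zeta$ by $e$ changes each side by at most $C\|\zeta\|(\|e\|+\|\zeta\|)$. Young's inequality now gives \eqref{keyeq}.
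\end{proof}

Its first consequence replaces \cite[Lemma 3.3]{MZ}, which is where $n/k$ enters \eqref{old}.

\begin{lemma}\label{inter}
Let $\delta<\sigma\le1/2$, $\bar\lambda=1-5\sigma^2/7$, and
\begin{equation}\label{vrho}
\varrho=\sqrt{\tfrac{90}{59}}\,\sigma+(1+\delta)\max\Big\{\frac{|\lambda-\bar\lambda|}{1-\delta},\,|\lambda\beta-1|\Big\}.
\end{equation}
Then $\|r_{S\cup\Lambda}\|\le\varrho\|e\|+C\|\eta'\|$ whenever $|\Lambda|\le k$.
\end{lemma}

\begin{proof}
First let $\lambda=\bar\lambda$ and $\lambda\beta=1$. With $(t,s,\kappa)=(\frac{21}{25},\frac35,0)$, expansion gives
\begin{align*}
\Qo+\tfrac65\sigma^2e^2&=\tfrac{21}{25}(e-g)^2,\\
\Qi+\tfrac65\sigma^2e^2&=\tfrac{21}{25}(e-\bar\lambda d)^2+(g-\tfrac35e-\tfrac25d)^2+\sigma^2(\tfrac15-\tfrac37\sigma^2)d^2.
\end{align*}
So $Q_i+\frac65\sigma^2e_i^2\ge\frac{21}{25}r_i^2$ for all $i$. On $J=\Omega\sm(S\cup T)$ we have $e_i=0$, and $\mu\ge3/4$ gives the alternative bound
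\[
Q_i=g_i^2-\tfrac45g_id_i+\mu d_i^2\ge\tfrac{59}{75}\tau_g^2.
\]
Let $O=\Lambda\sm(S\cup T\cup\Omega)$. Form $U$ from $S\cup T\cup\Omega\cup O$ by deleting $\min\{|O|,|J\sm\Lambda|\}$ elements of $O$. Either $U=S\cup T\cup\Omega$, or $|U|\le2k+|J\cap\Lambda|+|O|\le3k$. In both cases Lemma \ref{key} applies.

Each deleted index has $r_i^2=g_i^2\le\tau_g^2$, and we charge it to a distinct index of $J\sm\Lambda$. Since $\frac{21}{25}>\frac{59}{75}$,
\[
\tfrac{59}{75}\|r_{S\cup\Lambda}\|^2\le\sum_{i\in U}Q_i+\tfrac65\sigma^2\|e\|^2\le\tfrac65\sigma^2\|e\|^2+C\|\eta'\|^2.
\]
This is the claim for these parameters. For other parameters, $r_{S\cup\Lambda}$ changes by at most the maximum in \eqref{vrho} times $\|g_{S\cup\Lambda\cup\Omega}\|$. By Lemma \ref{rip}, this norm is at most $(1+\delta)\|e\|+C\|\eta'\|$.
\end{proof}

The exact thresholds need a different choice of $(t,s,\kappa)$. For $0<\theta<1$, put
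\[
\sigma_\theta^2=\frac{\theta(1+\theta)}2,\qquad\omega=\frac{\theta(2+\theta)}4,\qquad\lambda_\theta=\frac{\sqrt\omega}{1-\theta},\qquad h=1-\frac\theta2.
\]
Both $\sigma_\theta$ and $\lambda_\theta$ increase with $\theta$, and \eqref{star} says that $\delta^*(\lambda_\theta)=\sigma_\theta$.

\begin{lemma}\label{forms}
Let $\sigma=\sigma_\theta$ and $\ell>0$. Define
\[
L=1+\tfrac\theta2(1+\ell),\quad K=\ell+L-1,\quad D=L(L-1),\quad a=(1-\theta)^2K,\quad N=\mu-\ell\theta^2.
\]
Then $N=Lh^2-K\omega$, and for $(t,s,\kappa)=(K-D,\,2-L,\,1+\theta-L)$,
\begin{align}
\Qo&=K\big(g-(1-\theta)e\big)^2-Dg^2,\label{qo}\\
\Qi&=\ell\big(g-(1-\theta)e-\theta d\big)^2+L\big((1-\theta)e-hd\big)^2-K\omega d^2.\label{qi}
\end{align}
\end{lemma}

\begin{proof}
Use $\mu=(1-\theta)(1+\theta/2)$ and $t=\ell-(L-1)^2$. On both sides of \eqref{qo}, the coefficients of $g^2,ge,e^2$ are $t$, $-2K(1-\theta)$, $a$. On both sides of \eqref{qi}, those of $g^2,ge,gd,e^2,ed,d^2$ are
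\[
\ell,\quad-2\ell(1-\theta),\quad-2\ell\theta,\quad\mu(1+\ell)(1-\theta),\quad-2\mu s,\quad\mu.
\]
The last of these is the identity for $N$.
\end{proof}

\subsection{Theoretical results for CNHT and CNHTP}

\begin{theorem}\label{t1}
Let $\delta<\sigma\le1/2$, and let $\varrho$ be given by \eqref{vrho}. The iterates of CNHT satisfy
\[
\|x^{(p+1)}-\bar x\|\le\varphi\varrho\,\|x^{(p)}-\bar x\|+C\|\eta'\|.
\]
If $\lambda=1-5\sigma^2/7$ and $\beta=1/\lambda$, then $\varphi\varrho<2\sigma$. In particular, CNHT with $\lambda=1/\beta=23/28$ converges stably whenever $\delta_{q+2k}<1/2$.
\end{theorem}

\begin{proof}
Combine Lemma \ref{hard} for $v=u$ with Lemma \ref{inter} for $\Lambda=T'$, and note that $90\varphi^2/59<4$.
\end{proof}

To reach the exact threshold, we weight the error differently on and off the current support.

\begin{theorem}\label{t2}
Let $\beta=1$, and suppose that either
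\begin{center}
(i) $\lambda=1$ and $q\ge3k$,\qquad or\qquad(ii) $\lambda=\sqrt{2/3}$ and $q\ge2k$.
\end{center}
Then CNHT converges stably if $\delta_{q+2k}<\delta^*(\lambda)$. The two values of $\delta^*(\lambda)$ are $\sqrt{(53-13\sqrt{13})/18}$ and $\sqrt7/5$.
\end{theorem}

\begin{proof}
Use Lemma \ref{forms} with the values of $\theta$ and $\ell$ below, for which $\lambda=\lambda_\theta$. Put $B=K(1-\theta)/\lambda$ and $\pi_0=B-a$. The values of $\theta,\ell,\pi_1$ are exact; the other tabulated values in this proof are rounded to four decimals.
\[
\begin{array}{c|ccc|ccccccc}
&\theta&\ell&\pi_1&L&K&t&N&a&B&\pi_0\\\hline
\text{(i)}&\frac{5-\sqrt{13}}3&.3&.112&1.3021&.6021&.2087&.5947&.1725&.3223&.1498\\
\text{(ii)}&\frac25&.5&.193&1.3&.8&.41&.64&.288&.5879&.2999
\end{array}
\]
In both cases $1/\pi_1\ge1/a+1/B$. Let $V=\pi_0\|e_T\|^2+\pi_1\|e_{\overline T}\|^2$, let $V_i$ be its $i$th term, and let $V'$ be its value at the next iterate. Because $\|u_{T'\sm S}\|\ge\|u_{S\sm T'}\|$, we have $V'\le\sum_ib_i$, where
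\[
b_i=\begin{cases}
\pi_0r_i^2,&i\in S\cap T',\\
Br_i^2,&i\in T'\sm S,\\
\pi_1\bar x_i^2-au_i^2,&i\in S\sm T',\\
0,&\text{otherwise.}
\end{cases}
\]
Since $\bar x_i=r_i+u_i$, the Cauchy--Schwarz inequality gives $b_i\le Br_i^2$ for every $i$.

\emph{Step 1: single coordinates.} We bound $Y_i:=Q_i+V_i-b_i$ from below. There are three types of indices.
\begin{itemize}
\item Type 1: $i\notin S\sm T$. Here $Y_i\ge Q_i+\pi_0e_i^2-B(e_i-\lambda d_i)^2$.
\item Type 2: $i\in S\sm(T\cup T')$. Here $Y_i=Q_i+a\lambda^2d_i^2=Q_i+K\omega d_i^2$.
\item Type 3: $i\in(S\cap T')\sm T$. Here $Y_i=Q_i+\pi_1e_i^2-\pi_0(e_i-\lambda d_i)^2$.
\end{itemize}
Write $[p_1,p_2,p_3]$ for $p_1e_i^2-2p_2e_id_i+p_3d_i^2$. Off $\Omega$ we have $d_i=g_i$ and $Q_i=[a,K(1-\theta),t]$. On $\Omega$, $Q_i$ is the first square in \eqref{qi} plus $[L(1-\theta)^2,Lh(1-\theta),N]$. Leaving out that square, we obtain these lower bounds for $Y_i$.
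\[
\begin{array}{l|c|c}
&\text{(i)}&\text{(ii)}\\\hline
\text{Type 1, }i\in\Omega&[.2005,\,.2127,\,.2725]&[.18,\,.144,\,.2481]\\
\text{Type 2, }i\in\Omega&0&0\\
\text{Type 3, }i\in\Omega&[.3352,\,.3851,\,.4450]&[.3611,\,.3792,\,.4401]\\\hline
\text{Type 1, }i\notin\Omega&-.1135\,g_i^2&.0181\,g_i^2\\
\text{Type 2, }i\notin\Omega&-.2210\,g_i^2&-.198\,g_i^2\\
\text{Type 3, }i\notin\Omega&[.1347,\,.1725,\,.0589]&[.1811,\,.2352,\,.2101]
\end{array}
\]
The fourth row is exactly $(t-B\lambda^2)g_i^2$, since the terms containing $e_i$ cancel. The fifth is $(K\omega-D)g_i^2$.

The forms in the first and third rows are positive definite; the closest case is $.3351\cdot.4449>.3852^2$. Thus $Y_i\ge0$ on $\Omega$. On $\Omega\sm(S\cup T)$ we have $e_i=0$, and restoring the square gives
\[
Y_i\ge\ell(g_i-\theta d_i)^2+p_3d_i^2\ge\frac{g_i^2}{1/\ell+\theta^2/p_3},
\]
with $p_3$ from the first row. We minimize the last row over $e_i$. In units of $\tau_g^2$, the resulting lower bounds for $Y_i$ are
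\[
\begin{array}{c|ccc}
&i\in\Omega\sm(S\cup T)&i\in S\sm\Omega&i\notin S\cup\Omega\\\hline
\text{(i)}&.24&-.23&-.12\\
\text{(ii)}&.37&-.20&0
\end{array}
\]

\emph{Step 2: counting.} Let $j_1=|S\sm\Omega|$, $j_2=|T\sm(S\cup\Omega)|$ and $O=T'\sm(S\cup T\cup\Omega)$. Form $U$ by adding to $S\cup T\cup\Omega$ as many elements of $O$ as $|U|\le q+2k$ permits. The number $o$ of elements left out satisfies
\[
o\le\max\{0,j_1+j_2-k\}\le\min\{j_1,j_2\}.
\]
Each of them has $b_i\le B\lambda^2\tau_g^2$, and $B\lambda^2$ is below $.33$ in case (i) and below $.4$ in case (ii). If $\tau_g>0$, then $|\Omega\sm(S\cup T)|\ge q-2k+j_1+j_2$. Hence $\sum_{i\in U}Y_i-\sum_{i\notin U}b_i$ is at least $\tau_g^2$ times
\begin{align*}
&.24(k+j_1+j_2)-.23j_1-.12(j_2+k-o)-.33o&&\text{in case (i)},\\
&.37(j_1+j_2)-.2j_1-.4o&&\text{in case (ii)}.
\end{align*}
Both expressions are nonnegative. By Lemma \ref{key},
\[
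V'-V\le\sum_{i\in U}Q_i\le-c_0\|e\|^2+C\|\eta'\|^2.
\]
Since $\pi_1\|e\|^2\le V\le\pi_0\|e\|^2$, iterating this inequality proves the theorem.
\end{proof}

\begin{theorem}\label{t3}
For every $q\ge k$, CNHTP converges stably under either of the following conditions.
\begin{enumerate}
\item[(i)] For some $0<\theta\le2/5$,
\[
\delta_{q+2k}<\sigma_\theta,\qquad\lambda_\theta\le\lambda\le\frac2{5\theta},\qquad0\le\lambda\beta\le\frac{0.7}{1-\theta}.
\]
\item[(ii)] $\delta_{q+2k}<1/\sqrt3$, \ $\sqrt2\le\lambda\le8/5$ \ and \ $0\le\lambda\beta\le7/8$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V=\|\bar x_{\overline T}\|^2$ and $V'=\|\bar x_{\overline{T'}}\|^2$. Define
\[
R=S\sm(T\cup\Omega),\qquad M=(S\sm R)\sm T',\qquad O=T'\sm(S\cup T\cup\Omega).
\]
Form $U$ by adding $\min\{|O|,|M|\}$ elements of $O$ to $S\cup T\cup\Omega$. Then $|U|\le k+q+|R|+|M|\le q+2k$. Put $J=(U\cap T')\sm S$. Either $J$ contains $|M|$ elements of $O$, or $J=T'\sm S$. In the second case, \eqref{count} gives $|J|=|M|+|R\sm T'|$ when $\tau>0$. In both cases $|J|\tau^2\ge|M|\tau^2$.

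We shall choose the parameters of Lemma \ref{key} and a constant $\nu>0$ so that
\begin{equation}\label{goal}
\sum_{i\in U}Q_i\ge\nu\big(\|\bar x_{T\sm T'}\|^2-\|\bar x_{T'\sm T}\|^2\big)=\nu(V'-V).
\end{equation}
As $V\le\|e\|^2$, this gives $V'\le(1-c_0)V+C\|\eta'\|^2$. Stable convergence then follows from \eqref{ls}.

\emph{Case (i).} Use Lemma \ref{forms} with $\ell=5\theta/4$. For $\theta\le2/5$ we have $L-1\le3\theta/4$, and hence
\[
L\le1.3,\qquad K\le2\theta,\qquad\ell-D\ge.275\,\theta,\qquad t\ge\theta\ge K/2.
\]
Also $\omega\le.24$, $\mu\ge.72$ and $N\ge\max\{.64,1-\theta\}$. From $L=1+\sigma^2+\theta^2/8$ and $\sigma^4\ge\theta^2/4$, we get $L\mu\le1$. Set
\[
\nu=\frac{aL\omega}N,\qquad c=\min\Big\{a,\frac1{3\lambda^2}\Big\}.
\]
Then $\nu\le a/2$, and $\nu\le(1-\theta)KL\omega=KL\mu\theta/2\le\theta^2$. Since $a\lambda_\theta^2=K\omega<1/3$, the hypotheses on $\lambda$ and $\beta$ imply
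\[
c\ge2\nu,\qquad K\omega\le c\lambda^2\le\tfrac13,\qquad c\lambda^2\beta^2\le t.
\]
Furthermore,
\[
\Qi(0,g,d)-Dg^2=(\ell-D)g^2-2\ell\theta gd+\mu d^2\ge\Big(\mu-\frac{\ell^2\theta^2}{\ell-D}\Big)d^2\ge\frac{d^2}3.
\]
Minimizing \eqref{qi} over $g$ and $d$ gives $\Qi\ge-\nu e^2$, and dropping its squares gives $\Qi\ge-K\omega d^2$. Altogether,
\[
Q_i\ge\begin{cases}
ce_i^2,&i\in T,\\
cu_i^2,&i\in O,\\
Dg_i^2+cu_i^2,&i\in\Omega\sm S,\\
\max\{-\nu\bar x_i^2,\,-cu_i^2\},&i\in S\cap\Omega,\\
-Dg_i^2,&i\in R.
\end{cases}
\]
By \eqref{count}, the terms containing $D$ have a nonnegative sum. Each $i\in J$ supplies a further $cu_i^2\ge c\tau^2$; on $T\sm S$ this uses $e_i=-u_i$. Give $c\tau^2$ to each index of $M$. On $M\cap\Omega$, this offsets $-cu_i^2$. On $M\cap T$, it yields
\[
ce_i^2+c\tau^2\ge c(e_i^2+u_i^2)\ge\tfrac c2\bar x_i^2\ge\nu\bar x_i^2.
\]
On $S\cap\Omega\cap T'$ use the bound $-\nu\bar x_i^2$. All remaining terms are nonnegative, and \eqref{goal} follows.

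\emph{Case (ii).} Let $n_0=|\Omega\sm S|$ and $n_1=|R\sm T'|$. Put $\xi=12/25$ if $n_0\ge5n_1/2$, and $\xi=3/10$ otherwise. Only two values occur, so the constants will be uniform over the iterations. Apply Lemma \ref{key} with $\sigma^2=1/3$ and $(t,s,\kappa)=\big(\frac{3(1-\xi)}{16\xi},\frac34,\frac14\big)$, and multiply both forms by $16\xi$. They become
\[
\Qo=3(g-e)^2-e^2-3\xi g^2,\qquad\Qi=(3-2\xi)(g-e)^2-e^2+6\xi(e-\tfrac43d)^2.
\]
We have $3(g-e)^2-e^2\ge-\frac32g^2$ and $\frac95(e-\frac43d)^2-e^2\ge-4d^2$. With the bounds on $\lambda$ and $\lambda\beta$, these give
\[
Q_i\ge\begin{cases}
2e_i^2,&i\in T,\\
2u_i^2,&i\in O,\\
(3-2\xi)g_i^2+\frac{25}6\xi u_i^2,&i\in\Omega\sm S,\\
\max\{-\bar x_i^2,\,-2u_i^2\},&i\in S\cap\Omega,\\
-\bar x_i^2-3\xi g_i^2,&i\in R\cap T',\\
-(\frac32+3\xi)g_i^2,&i\in R\sm T'.
\end{cases}
\]
When $\tau_g>0$ we have $n_0\ge|R|\ge n_1$. The terms in $g_i^2$ therefore sum to at least $\big((3-5\xi)n_0-\frac32n_1\big)\tau_g^2$, which is nonnegative for either choice of $\xi$.

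The indices of $J$ supply a further $2|M|\tau^2$ at least. This is immediate if $\xi=12/25$, or if $J$ contains $|M|$ elements of $O$. Otherwise $\frac{25}6\xi=\frac54$ and $n_0<\frac52n_1$, and they supply at least
\[
\big(2(|M|+n_1)-\tfrac34n_0\big)\tau^2\ge2|M|\tau^2.
\]
Distributing this over $M$ as in case (i) proves \eqref{goal} with $\nu=1$.
\end{proof}

\subsection{Theoretical results for CNOT and CNOTP}
Write $v=w\otimes u$ and $W=S\cup\mathcal L_k(v)$. Every feasible point of \eqref{ot} is a convex combination of indicator vectors of $k$-element sets. We use this to control dense vectors by sparse ones, in the spirit of \cite{CZ}. Here $X\lesssim Y$ means $X\le Y+C\|\eta'\|$.

\begin{theorem}\label{t4}
Let $\delta<\sigma\le1/3$, and let $\varrho$ be given by \eqref{vrho}. The iterates of CNOT and of CNOTP satisfy
\[
\|x^{(p+1)}-\bar x\|\le\frac{\varphi\varrho}{1-\delta}\|x^{(p)}-\bar x\|+C\|\eta'\|.
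\]
In particular, with $\lambda=1/\beta=58/63$, both converge stably whenever $\delta_{q+2k}<1/3$.
\end{theorem}

\begin{proof}
As in \cite{Z}, comparing $w$ with the indicator of $S$ gives $\|A(\bar x-v)\|\le\sqrt{1+\delta}\|r_S\|+2\|\eta'\|$. Let $b=\max_{|\Lambda|\le k}\|r_{\Lambda\sm S}\|$ and $f=(\bar x-v)_W$. The vector $v_{\overline W}$ is a convex combination of $k$-sparse vectors supported outside $W$, each of norm at most $b$. Thus $|\langle Af,Av_{\overline W}\rangle|\le\delta b\|f\|$. Since $f=(\bar x-v)+v_{\overline W}$,
\[
\|Af\|^2\le\|Af\|\big(\sqrt{1+\delta}\|r_S\|+2\|\eta'\|\big)+\delta b\|f\|.
\]
Using $\|f\|\le\|Af\|/\sqrt{1-\delta}$ twice, and then Lemma \ref{inter}, we obtain
\[
\|f\|\lesssim\frac{\sqrt{1-\delta^2}\,\|r_S\|+\delta b}{1-\delta}\le\frac{\sqrt{\|r_S\|^2+b^2}}{1-\delta}\lesssim\frac{\varrho\|e\|}{1-\delta}.
\]
Lemma \ref{hard} gives the estimate for CNOT. For CNOTP, use also \eqref{ls} and $\sqrt{2/(1-\delta^2)}\le3/2<\varphi$. For the last assertion take $\sigma=1/3$, so that $\varphi\varrho<2/3<1-\delta$.
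\end{proof}

\begin{theorem}\label{t5}
Let $\delta\le1/3$ and $\lambda\ge1$. The iterates of CNOTP satisfy
\[
\|x^{(p+1)}-\bar x\|\le\frac\delta{\sqrt{1-\delta^2}}\Big(\frac2{1-\delta}+(4+\sqrt2)\lambda\beta\Big)\|x^{(p)}-\bar x\|+C\|\eta'\|,
\]
where $C$ depends only on $\delta$ and $\lambda\beta$. The contraction factor is below $0.99$ if $\delta_{q+2k}\le3/10$ and $0\le\lambda\beta\le1/20$.
\end{theorem}

\begin{proof}
The first estimate follows \cite{SXL,SMZ}. Let $\Gamma=T\cup\Omega$ and $R=S\sm\Gamma$. We have $g_T=0$, $e_{\Omega\sm S}=0$ and $\|g_R\|\le\|g_{\Omega\sm S}\|$. Hence
\[
\|e_{\overline\Omega}\|\le\sqrt2\,\|(e-g)_{S\cup\Gamma}\|\lesssim\sqrt2\,\delta\|e\|.
\]
By \eqref{ls}, $\|e-d_\Omega\|\lesssim\sqrt2\,\delta\|e\|/\sqrt{1-\delta^2}$.

Let $\chi$ be the maximum of $\|u_\Lambda\|=\lambda\beta\|g_\Lambda\|$ over $\Lambda\subseteq\overline\Gamma$ with $|\Lambda|\le k$. If $\tau_g=0$, then $\chi=0$. Otherwise, replace the indices of $\Lambda\cap S$ by distinct indices of $\Omega\sm S$. This does not decrease $\|g_\Lambda\|$, and the new set is disjoint from $S\cup T$. Lemma \ref{rip} gives $\chi\lesssim\lambda\beta\delta\|e\|$. By convexity, every feasible $w'$ satisfies
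\[
\|(w'\otimes u)_{\overline\Gamma}\|\le\chi,\qquad\|A(w'\otimes u)_{\overline\Gamma}\|\le\sqrt{1+\delta}\,\chi.
\]
Choose $w'$ equal to $1$ on $S\cap T$, to $1/\lambda$ on $S\cap\Omega$, and to $0$ on $\Gamma\sm S$. Place the remaining mass outside $\Gamma$, which is possible since $n\ge q+2k$. Then $\bar x-(w'\otimes u)_\Gamma=(e-d_\Omega)_S$, and the optimality of $w$ gives
\[
\sqrt{1-\delta}\,\|\bar x-v_\Gamma\|\le\|A(\bar x-v_\Gamma)\|\lesssim\sqrt{1+\delta}\,\big(\|e-d_\Omega\|+2\chi\big).
\]
As $(1+\delta)/(1-\delta)\le2$, it follows that
\[
\|\bar x-v\|\lesssim\frac{\sqrt2\,\delta}{1-\delta}\|e\|+(2\sqrt2+1)\chi.
\]
Lemma \ref{hard} and \eqref{ls} complete the proof.
\end{proof}

Theorem \ref{t5} covers $\gamma=0$. It also covers the parameters $(q,\lambda,\alpha,\gamma)=(k,4,1,0.01)$ used in the experiments of \cite{MZ}.

\subsection{Sharpness of the bounds}

\begin{theorem}\label{t6}
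Let $q\ge k\ge2$, $\lambda>0$, $\beta\ge0$ and $\delta'>\delta^*(\lambda)$. There are a matrix $A$ with $\delta_{q+2k}<\delta'$ and a $k$-sparse vector $x$ such that, for $y=Ax$, CNHT and CNHTP have a common fixed point $z^*\ne x$. Started at $0$, CNHTP reaches $z^*$ in one iteration. So does CNHT if $\lambda=1$.
\end{theorem}

\begin{proof}
Choose $\theta\in(0,1)$ with $\lambda_\theta>\lambda$ and $\sigma_\theta<\delta'$. Let
\[
H=\begin{pmatrix}1+\theta/2&\sqrt\omega\\\sqrt\omega&h\end{pmatrix},\qquad v^*=\frac{\sqrt\omega}h.
\]
Then $\|H-I\|=\sigma_\theta$ and $\det H=(1-\theta)H_{11}$.

Take the disjoint union $\{1,2\}\cup P\cup X$ with $|P|=k-1$ and $|X|=q$, and a small $\varepsilon>0$. Let $G$ be the symmetric matrix equal to $H$ on $\{1,2\}$ and to the identity on $P\cup X$, with $G_{1i}=-\varepsilon$ for $i\in P$, $G_{1j}=\varepsilon$ for $j\in X$, and all other entries zero. For small $\varepsilon$ we have $\|G-I\|<\min\{1,\delta'\}$. Put $A=G^{1/2}$. Let $x_1=1$ and $x_i=H_{11}/((k-1)\varepsilon)$ for $i\in P$, and let the other entries of $x$ vanish.

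At $z=0$,
\[
g_1=0,\qquad g_2=\sqrt\omega,\qquad g_i=x_i-\varepsilon\ \ (i\in P),\qquad g_j=\varepsilon\ \ (j\in X).
\]
For small $\varepsilon$, the set $\Omega$ consists of $T^*=P\cup\{2\}$ and $q-k$ elements of $X$. Since $G$ is diagonal on $\Omega$, the vector $z^*=d_{T^*}$ is the least-squares solution on $T^*$. It has $z_2^*=v^*$ and $z_i^*=x_i-\varepsilon$ on $P$. The other entries of $d$ are $O(\varepsilon)$, so $\mathcal L_k(u)=T^*$. This proves the statements about the first iteration.

At $z=z^*$, we have $g_{T^*}=0$, $g_j=\varepsilon$ on $X$, and $g_1=(\det H)/h-(k-1)\varepsilon^2$. So $\Omega$ consists of the index $1$ and $q-1$ elements of $X$, and $u_{T^*}=z^*$. As $\varepsilon\to0$, we have $u_X\to0$ and
\[
u_1\to\frac{\lambda(1-\theta)}h=\frac\lambda{\lambda_\theta}v^*<v^*.
\]
Hence $\mathcal H_k(u)=z^*$ for small $\varepsilon$, and $z^*$ is fixed by both algorithms.

To make the example underdetermined with $n\ge q+2k$, take the direct sum of $A$ with a wide matrix having small $\delta_{q+2k}$. The gradient vanishes on the added coordinates, so the iterates are unchanged.
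\end{proof}

\begin{corollary}\label{exact}
Fix $k\ge2$, $q$, $\lambda$ and $\beta$. In each of the following cases, $\delta^*(\lambda)$ is the largest number $\delta'$ for which $\delta_{q+2k}<\delta'$ guarantees stable convergence.
\begin{enumerate}
\item[(a)] CNHTP with $q\ge k$, $0<\lambda\le\sqrt{2/3}$ and $0\le\beta\le7/5$.
\item[(b)] CNHT with $q\ge3k$ and $\lambda=\beta=1$.
\item[(c)] CNHT with $q\ge2k$, $\lambda=\sqrt{2/3}$ and $\beta=1$.
\end{enumerate}
In (a) and (b), this remains true if only the initial point $0$ is allowed.
\end{corollary}

\begin{proof}
In (a), $\lambda=\lambda_\theta$ for some $\theta\le2/5$, and $(1-\theta)\lambda\beta=\sqrt\omega\,\beta<0.7$. So Theorem \ref{t3}(i) applies. Theorem \ref{t2} applies in (b) and (c). Theorem \ref{t6} excludes every larger constant.
\end{proof}

\begin{remark}
Theorem \ref{t3}(i) admits stepsizes up to $2/(5\theta)\ge1/(5\sigma_\theta^2)$. This order cannot be improved in general. Take $k=q=2$, $0<\sigma<1$, $x=(1,0,1,0)^\top$, $y=Ax$ and
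\[
A^\top A=\begin{pmatrix}I&F\\F&I\end{pmatrix},\qquad F=\frac\sigma2\begin{pmatrix}1&1\\1&1\end{pmatrix},
\]
padded as above, so that $\delta=\sigma$. The least-squares solution on either block is $(1+\sigma/2,\sigma/2)$, and the Newton direction on the other block is $(1-\sigma^2/2,-\sigma^2/2)$. If $\lambda>(2+\sigma)/\sigma^2$, CNHTP started on one block alternates between the two forever.
\end{remark}

\subsection{Comparison with earlier conditions}
Table \ref{tab} compares the bounds for $q=k$, where all of them concern $\delta_{3k}$. Each bound comes with its own range of $\lambda$ and $\beta$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}\hline
Algorithm&Meng and Zhao \cite{MZ}&Sun, Meng and Zhao \cite{SMZ}&This paper\\\hline
CNHT&$O((k/n)^{1/4})$, below $0.28$&--&$1/2$\\
CNHTP&$O((k/n)^{1/4})$, below $0.22$&$\sqrt{3/20}$ for $\beta=0$&$1/\sqrt3$\\
CNOT&$O((k/n)^{1/4})$, below $0.10$&--&$1/3$\\
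CNOTP&$O((k/n)^{1/4})$, below $0.10$&--&$1/3$\\\hline
\end{tabular}
\caption{Sufficient bounds on $\delta_{3k}$ for $q=k$.}\label{tab}
\end{table}

\begin{remark}
For $q>k$, our order $q+2k$ exceeds the order $\max\{q,3k\}$ in \cite{MZ}. Our conditions on $A$ are still weaker throughout their recommended range $q\le2k$, because $\delta_{4k}\le2\delta_{3k}$. To see this inequality, split a $4k$-sparse vector $v$ into four disjoint $k$-sparse parts $v^j$, and put $\psi(v)=\|Av\|^2-\|v\|^2$. Then
\[
2|\psi(v)|=\Big|\sum_j\psi(v-v^j)-\sum_j\psi(v^j)\Big|\le4\delta_{3k}\|v\|^2.
\]
So half of each constant in the last column is a sufficient bound on $\delta_{3k}$. For CNHT, note that the right side of \eqref{old} is below $1/4$ when $n>3k$.
\end{remark}

\section{Summary}
All four compressed Newton thresholding algorithms converge under restricted isometry bounds that do not depend on the dimension. The curve $\delta^*(\lambda)$ is the exact threshold for CNHTP with $\lambda\le\sqrt{2/3}$ and $\beta\le7/5$, and for CNHT in two regimes. The pursuit algorithms also admit $\beta=0$ and long steps. We do not claim that the constants $1/2$, $1/\sqrt3$ and $1/3$ are optimal, and our results do not cover CNHT or CNOT with $\beta=0$.

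\end{document}
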